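# A short convergence proof for the inexact proximal point method on piecewise-star-convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Ferreira, Gonçalves and Melo studied an inexact proximal point method for locally Lipschitz functions that are star-convex on each of finitely many convex regions. Their main theorem says that an accumulation point interior to a region minimizes the function there and, if the relative error tolerances are summable, is the limit of the whole sequence. We give a short, self-contained proof. Both conclusions are read off from one application of the Cauchy–Schwarz inequality. Truncating the distance to the accumulation point removes the need to show beforehand that the iterates stay in the region. The proof requires only square-summable tolerances, and the $\mathcal O(1/k)$ rate for the function values holds under this weaker assumption as well.

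**Keywords:** inexact proximal point method; piecewise star-convexity; quasi-Fejér monotonicity.

**AMS subject classifications:** 90C26, 90C30, 65K05.

## 1 Introduction

Convergence proofs for the proximal point method usually show that each step increases the distance to a solution by at most a summable error. When the objective function has a convexity property only on separate regions, this estimate is available only while the iterates lie in the right region. Yet the same estimate is what keeps them there. This note gives a simple way around that difficulty for piecewise-star-convex functions.

The additive distance estimate goes back to Rockafellar [12], and it is the basic example of quasi-Fejér monotonicity [4]. For monotone operators, Han and He [8] showed that relative error tolerances need only be square summable. Local results under local maximal monotonicity are given in [13]. For convex functions on Hadamard manifolds, Louzeiro, Serra and Vieira [10] treat the relative error criterion used below through a multiplicative recursion for squared distances.

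Star-convexity, introduced by Nesterov and Polyak [11], requires the convexity inequality only on segments that end at a minimizer. Proximal methods for this class, and for the larger quasar-convex class, are analyzed in [1,5,9]. Brito, Lara and Yuan [2] prove convergence for star-monotone operators with summable absolute errors by comparing each step with a zero of the operator, as we do with a minimizer. In these works the structural assumption holds on the whole feasible set, so the iterates cannot escape from it. Piecewise star-convexity appears in the work of Díaz Millán, Ferreira and Ugon [6] on Frank–Wolfe methods. Ferreira, Gonçalves and Melo [7] established the convergence of an inexact proximal point method for this class.

Our purpose is to simplify the proof of their main result, [7, Theorem 4.2], for which we know of no other proof. Their argument has two stages. The first shows that accumulation points are Clarke stationary, using the closed graph of the subdifferential, and that interior stationary points minimize the function on their region. The second derives a three-point inequality for squared distances and bounds an infinite product. It then proves by induction that the iterates stay both in the region and close to the accumulation point.

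We replace both stages with one estimate. Let $r_k$ be the distance from the $k$-th iterate to a minimizer $z$ on the region, $s_k$ the step length, $\lambda_k$ the proximal parameter and $\sigma_k$ the tolerance. Whenever $x_{k+1}$ is interior to the region,

$$0\le f(x_{k+1})-f(z)\le \lambda_k\, r_{k+1}\,(r_k-r_{k+1}+\sigma_ks_k).$$

The factor in parentheses tends to zero, so interior accumulation points are minimizers. The right-hand side is nonnegative, so $r_{k+1}\le r_k+\sigma_ks_k$. This last bound is only local. However, when $z$ is the accumulation point and $\delta$ is small, the truncated distance $\min\{r_k,\delta\}$ satisfies it for *all* large $k$, wherever the iterates are. Convergence follows, and confinement to the region becomes a consequence of convergence.

Section 2 fixes notation and proves the truncation lemma. Section 3 recalls the function class and proves its subgradient inequality. Section 4 states the method, with the main theorem in Section 4.1 and the rate in Section 4.2. Section 5 compares the two proofs.

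## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $B(x,\delta)$ for the open ball with center $x$ and radius $\delta$. For a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$, Clarke's directional derivative and subdifferential [3] are

$$f^\circ(x;d):=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+td)-f(y)}{t},\qquad \partial^cf(x):=\{u:\ u^\top d\le f^\circ(x;d)\ \ \forall d\in\mathbb R^n\}.$$

If $q$ is continuously differentiable, its difference quotients converge to $\nabla q(x)^\top d$ as $y\to x$ and $t\downarrow 0$. Hence

$$\partial^c(f+q)(x)=\partial^cf(x)+\nabla q(x).\tag{1}$$

The next lemma is a local form of the usual quasi-Fejér lemma. Adding the tail of the error series is a classical device; see [4] for the global theory. The truncation mirrors the familiar fact that the minimum of a supermartingale and a constant is a supermartingale.

**Lemma 2.1** *Let $\{r_k\}$ and $\{e_k\}$ be nonnegative sequences with $\liminf_k r_k=0$ and $\sum_ke_k<+\infty$, and let $\delta>0$. Suppose that, for all large $k$,*

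$$r_k<\delta\quad\Longrightarrow\quad r_{k+1}\le r_k+e_k.\tag{2}$$

*Then $r_k\to0$.*

*Proof* For all large $k$ we have $\min\{r_{k+1},\delta\}\le\min\{r_k,\delta\}+e_k$. This follows from (2) if $r_k<\delta$, and it is trivial if $r_k\ge\delta$. Thus the sequence

$$\min\{r_k,\delta\}+\sum_{j\ge k}e_j$$

is eventually nonincreasing. Its lower limit is $0$, so it converges to $0$, and therefore $r_k\to0$. □

## 3 Piecewise-star-convex functions

We use the class of [7, Definition 3.2].

**Definition 3.1** Let $\{\mathcal C_i\}_{i\in I}$ be a finite cover of $\mathbb R^n$ by nonempty closed convex sets. We call $f:\mathbb R^n\to\mathbb R$ *piecewise-star-convex (PWSC)* for this cover if each set $X_i^*:=\arg\min_{\mathcal C_i}f$ is nonempty and

$$f\big(y+t(z-y)\big)\le f(y)+t\big(f(z)-f(y)\big),\qquad \forall z\in X_i^*,\ y\in\mathcal C_i,\ t\in[0,1].\tag{3}$$

When the cover is $\{\mathbb R^n\}$, we call $f$ *star-convex*.

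We need a single consequence of (3). Its statement is part of [7, Proposition 3.1]; see [1] for first-order conditions in the global quasar-convex setting. We prove it directly from the definitions.

**Proposition 3.1** *Let $f$ be locally Lipschitz and PWSC. If $x\in\operatorname{int}\mathcal C_i$, $z\in X_i^*$ and $u\in\partial^cf(x)$, then $f(x)-f(z)\le u^\top(x-z)$.*

*Proof* Let $L$ be a Lipschitz constant of $f$ near $x$. For $y$ close to $x$ and small $t>0$, we have $y\in\mathcal C_i$, and the Lipschitz bound followed by (3) gives

$$f\big(y+t(z-x)\big)\le f\big(y+t(z-y)\big)+tL\|y-x\|\le f(y)+t\big(f(z)-f(y)+L\|y-x\|\big).$$

Subtract $f(y)$, divide by $t$, and let $y\to x$ and $t\downarrow0$. This yields $u^\top(z-x)\le f^\circ(x;z-x)\le f(z)-f(x)$. □

## 4 Inexact proximal point method

From now on, $f$ is locally Lipschitz and PWSC for $\{\mathcal C_i\}_{i\in I}$. In particular, it is bounded below by $f^*:=\min_{i\in I}\min_{\mathcal C_i}f$. The method of [7] is the following.

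> **Algorithm 1**
>
> **Step 0.** Choose $x_0\in\mathbb R^n$, $\{\lambda_k\}\subset(0,\infty)$ and $\{\sigma_k\}\subset[0,1)$, and put $k=0$.
>
> **Step 1.** With $\varphi_k(x):=f(x)+\frac{\lambda_k}{2}\|x-x_k\|^2$, find $x_{k+1}$ and $v_{k+1}$ satisfying
> $$v_{k+1}\in\partial^c\varphi_k(x_{k+1}),\qquad \|v_{k+1}\|\le\sigma_k\lambda_k\|x_{k+1}-x_k\|,\qquad \varphi_k(x_{k+1})\le\varphi_k(x_k).\tag{4}$$
>
> **Step 2.** Increase $k$ by one and repeat Step 1.

Step 1 can always be carried out: $\varphi_k$ is continuous and coercive, and any global minimizer satisfies (4) with $v_{k+1}=0$.

Let $\{x_k\}$ be any sequence generated by the method, and put $s_k:=\|x_{k+1}-x_k\|$. The last condition in (4) reads $\lambda_ks_k^2\le2\big(f(x_k)-f(x_{k+1})\big)$. Hence $\{f(x_k)\}$ is nonincreasing, and

$$\sum_{k=0}^{\infty}\lambda_ks_k^2\le2\big(f(x_0)-f^*\big)<+\infty.\tag{5}$$

### 4.1 Asymptotic convergence analysis

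We first prove the estimate announced in the introduction and record its two consequences.

**Lemma 4.1** *Let $z\in X_i^*$ and $r_k:=\|x_k-z\|$. For every $k$ such that $x_{k+1}\in\operatorname{int}\mathcal C_i$,*

$$f(x_{k+1})-f(z)\le2\lambda_ks_k\,r_{k+1},\tag{6}$$

$$r_{k+1}\le r_k+\sigma_ks_k.\tag{7}$$

*Proof* By (1) and (4), the vector $v_{k+1}+\lambda_k(x_k-x_{k+1})$ belongs to $\partial^cf(x_{k+1})$. Proposition 3.1, the Cauchy–Schwarz inequality and the bound $\|v_{k+1}\|\le\sigma_k\lambda_ks_k$ give

$$\begin{aligned}0\le\frac{f(x_{k+1})-f(z)}{\lambda_k}&\le\Big(x_k-x_{k+1}+\frac{v_{k+1}}{\lambda_k}\Big)^{\!\top}(x_{k+1}-z)\\&=\Big(x_k-z+\frac{v_{k+1}}{\lambda_k}\Big)^{\!\top}(x_{k+1}-z)-r_{k+1}^2\\&\le r_{k+1}\,(r_k-r_{k+1}+\sigma_ks_k).\end{aligned}\tag{8}$$

Since $r_k-r_{k+1}\le s_k$ and $\sigma_k<1$, we obtain (6). If $r_{k+1}>0$, dividing (8) by $r_{k+1}$ gives (7). If $r_{k+1}=0$, then (7) is trivial. □

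We can now prove the main theorem.

**Theorem 4.1** *Suppose that $0<\bar\lambda\le\lambda_k\le\hat\lambda$ for all $k$, and that $\{x_k\}$ has an accumulation point $\bar x\in\operatorname{int}\mathcal C_i$ for some $i\in I$.*

*a) The point $\bar x$ belongs to $X_i^*$ and is a local minimizer of $f$ on $\mathbb R^n$.*

*b) If $\sum_k\sigma_k^2<+\infty$, then $x_k\to\bar x$. In particular, $x_k\in\operatorname{int}\mathcal C_i$ for all large $k$.*

*Proof* By (5) and $\lambda_k\ge\bar\lambda$, we have $\sum_ks_k^2<+\infty$, so $s_k\to0$.

(a) Fix $z\in X_i^*$ and take a subsequence along which $x_{k+1}\to\bar x$. Along it, (6) eventually applies and its right-hand side tends to $0$. Thus $f(\bar x)\le f(z)$, that is, $\bar x\in X_i^*$. As $\mathcal C_i$ is a neighborhood of $\bar x$, this point is a local minimizer.

(b) By (a), we may take $z=\bar x$ in Lemma 4.1, and then $\liminf_kr_k=0$. Choose $\delta>0$ with $B(\bar x,2\delta)\subset\mathcal C_i$. For all large $k$ we have $s_k<\delta$, so $r_k<\delta$ implies $x_{k+1}\in B(\bar x,2\delta)\subset\operatorname{int}\mathcal C_i$, and hence (7). Thus (2) holds with $e_k:=\sigma_ks_k$, which is summable because $2e_k\le\sigma_k^2+s_k^2$. Lemma 2.1 gives $r_k\to0$. □

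**Remark 4.1** Theorem 4.2 of [7] is the same statement with the hypothesis $\sum_k\sigma_k/(1-\sigma_k)<+\infty$ in (b). Since $\sigma_k^2\le\sigma_k/(1-\sigma_k)$, Theorem 4.1 contains it. The choice $\sigma_k=1/(k+2)$ shows that the present hypothesis is strictly weaker.

For star-convex functions, the existence of an accumulation point need not be assumed.

**Corollary 4.1** *If $f$ is star-convex, $0<\bar\lambda\le\lambda_k\le\hat\lambda$ for all $k$, and $\sum_k\sigma_k^2<+\infty$, then $\{x_k\}$ converges to a global minimizer of $f$.*

*Proof* The only region is $\mathbb R^n$, so (7) holds for every $k$. As above, $\sum_k\sigma_ks_k<+\infty$. Hence $\{x_k\}$ is bounded, and Theorem 4.1 applies to any of its accumulation points. □

### 4.2 Iteration complexity analysis

The proof of the main theorem is complete. We add that (8) also yields the rate in [7, Theorem 4.3]. The weighted summation below is the one used there, and the error term is absorbed as in the proof of [10, Lemma 10].

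**Theorem 4.2** *Suppose that $\lambda_k\le\hat\lambda$ for all $k$, that $x_k\in\operatorname{int}\mathcal C_i$ for all $k\ge k_0$, and that $\bar x$ is an accumulation point of $\{x_k\}$. Put $\pi_k:=\prod_{j=k_0}^{k-1}(1-\sigma_j^2)$, with $\pi_{k_0}=1$. Then*

$$f(x_N)-f(\bar x)\le\frac{\hat\lambda\,\|x_{k_0}-\bar x\|^2}{2(N-k_0)\,\pi_N},\qquad\forall N>k_0.\tag{9}$$

*If $\sum_k\sigma_k^2<+\infty$, then $\inf_N\pi_N>0$, and so $f(x_N)-f(\bar x)=\mathcal O(1/N)$.*

*Proof* By (5), $(\lambda_ks_k)^2\le\hat\lambda\lambda_ks_k^2\to0$. Passing to the limit in (6) along a subsequence with $x_{k+1}\to\bar x$ gives $f(\bar x)\le\min_{\mathcal C_i}f$. Since $\mathcal C_i$ is closed, $\bar x\in X_i^*$, and we take $z=\bar x$. We have

$$2(x_k-x_{k+1})^\top(x_{k+1}-z)=r_k^2-r_{k+1}^2-s_k^2,$$

$$\tfrac{2}{\lambda_k}v_{k+1}^\top(x_{k+1}-z)\le2\sigma_ks_kr_{k+1}\le s_k^2+\sigma_k^2r_{k+1}^2.$$

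For $k_0\le k<N$, insert these relations into the first line of (8) and use $f(\bar x)\le f(x_N)\le f(x_{k+1})$ to get

$$0\le\frac{2}{\hat\lambda}\big(f(x_N)-f(\bar x)\big)\le r_k^2-(1-\sigma_k^2)\,r_{k+1}^2.$$

After multiplication by $\pi_k\ge\pi_N$, the right-hand side becomes $\pi_kr_k^2-\pi_{k+1}r_{k+1}^2$. Summing over $k$ proves (9). Finally, a product of positive factors $1-\sigma_j^2$ has a positive limit when $\sum_j\sigma_j^2<+\infty$. □

Since $1-\sigma_j^2\ge1-\sigma_j$, inequality (9) implies the bounds of [7, Theorem 4.3], which have $\prod_j(1-\sigma_j)$ in place of $\pi_N$.

## 5 Final remark

The proof of Theorem 4.1 shares two ingredients with [7], the descent bound (5) and the subgradient inequality, and both are proved above. The remaining steps of the original argument are no longer needed:

- Inequality (6) gives minimality directly, without Clarke stationarity or the closed graph of $\partial^cf$.
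- The additive bound (7) replaces the three-point inequality and the estimate of an infinite product.
- The truncation in Lemma 2.1 replaces the induction that confines the iterates to the region.

The weaker assumption on the tolerances requires no extra work. The error in (7) is the product $\sigma_ks_k$, and the descent test already makes $\{s_k\}$ square summable.
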